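# Quantifying the Cost of Privacy under Unknown Temporal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server publishes the number of users at each of $n$ locations for $T$ time points. Cao, Yoshikawa, Xiao and Xiong showed that an adversary who knows a user's Markov transition matrices can accumulate privacy leakage over such a release, and they bounded the leakage when the server knows the matrices too. We ask how much error is needed to resist all time-homogeneous Markov correlations at once. We show that the smallest possible maximum error is
$$\exp\big(\Theta(\sqrt{\log n\,\log T})\big).$$
This holds for $\exp(C(\log\log T)^2)\le n\le T$, at least $T^4$ users, constant leakage $\alpha$, and additive slack $\delta$ between an inverse polynomial in $T$ and $1/4$. Our main result is the lower bound, which applies to every mechanism, including offline and data-dependent ones. It rules out any error bound polynomial in $n$ and $\log T$. The proof constructs Markov chains whose starting location can be recovered through arbitrary bounded noise. The matching upper bound is attained by additive noise that is drawn before any data arrive.

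## I. Introduction

Differential privacy (DP) [3] offers two standard guarantees for continuously released counts [4], [5]. Event-level privacy hides one data point of a user and needs little noise. User-level privacy hides her whole trajectory, but in a large population it needs error about $\sqrt T$ over $T$ time points [12].

Cao et al. [1], [2] showed that temporal correlations erode the event-level guarantee. Their adversary knows the data of all other users and a Markov model of the victim. They called the resulting loss *temporal privacy leakage*, and they kept it below a target $\alpha$ by choosing per-step privacy budgets from the transition matrices. This remedy requires the server to know every user's matrices. It also gives nothing beyond group privacy when the correlation is strongest.

One would prefer a single mechanism that works for every transition matrix. A matrix has only $n^2$ parameters however long the release lasts, so an error polynomial in $n$ and $\log T$ looks plausible. The next example shows the difficulty.

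**Example 1.** A user at location 1 stays there forever. A user at location 2 or 3 moves to a uniformly random one of these two at every step. The server adds independent Gaussian noise of variance $s^2$ to each count. The adversary subtracts the other users and examines location 2.

The mean is $0$ or $1/2$, depending on the victim's location. The server can mask this with one secret offset shared by all time points. But the variance is $s^2$ or $s^2+1/4$, and the difference is visible once $T\gg s^4$. The server can make the variance secret as well. A victim who switches slowly between the two behaviors then makes the variance fluctuate, and these fluctuations must also be masked.

This escalation raises two questions.

- How far can an adversary carry it against an arbitrary mechanism? (Section III)
- How much noise does the server need to end it? (Section IV)

### A. Contributions

First, we prove a lower bound for all mechanisms (Theorem 1). Suppose that $\exp(C(\log\log T)^2)\le n\le T$ and that there are at least $T^4$ users. Then every mechanism with error at most $\exp(c\sqrt{\log n\log T})$ lets an adversary recover a location of some user who follows a Markov chain. The attack converts bounded noise into very large noise spread over many coordinates. It then removes this noise by regression, one time scale after another.

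Second, we construct a data-independent noise that protects against all transition matrices when $\delta>0$ (Theorem 2). No mixing, irreducibility or aperiodicity is assumed. The noise has random local cumulants, which in turn have random local cumulants, to a bounded depth.

Third, in the range of the lower bound, the two results agree up to the constant in the exponent (Corollary 1). For example, if $n=\exp(\sqrt{\log T})$, the optimal error is $\exp(\Theta((\log T)^{3/4}))$. This exceeds every polynomial in $n$ and $\log T$, and it is below every fixed positive power of $T$.

## II. Preliminaries

### A. Problem Setting

Each user $i\in\boldsymbol U$ has a location $l_i^t\in[n]=\{1,\dots,n\}$ at each time $t\in[T]$. The database $D$ consists of all trajectories. The array $\mathrm{count}(D)\in\mathbb Z^{T\times n}$ lists the number of users at each time and location. We also write $\mathrm{count}(X)$ for a single trajectory $X$.

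A mechanism $\mathcal M$ is any randomized map from databases to $\mathbb R^{T\times n}$. It has *error* $E$ if, for every $D$,
$$\Pr\big(\|\mathcal M(D)-\mathrm{count}(D)\|_\infty\le E\big)\ge 1/2 .$$

Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute unless stated otherwise. Auxiliary symbols introduced in Sections III and IV are local to that section and its appendices.

### B. Privacy under Unknown Correlations

We use the adversary of [1].

**Definition 1 (Adversary).** An adversary targeting user $i$ knows the trajectories $D_{\mathcal K}$ of all other users and two $n\times n$ stochastic matrices $P^B,P^F$. Given $l_i^t=l$, the past and the future of user $i$ are independent Markov chains started at $l$. The past runs backward with matrix $P^B$, and the future runs forward with matrix $P^F$.

**Definition 2 (Universal $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$).** A mechanism satisfies this notion if
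$$\Pr(\mathcal M(D)\in S\mid l_i^t=l,D_{\mathcal K})\le e^{\alpha}\Pr(\mathcal M(D)\in S\mid l_i^t=l',D_{\mathcal K})+\delta$$
for all $i,D_{\mathcal K},P^B,P^F,t,l,l'$ and all measurable $S$.

For fixed matrices and $\delta=0$, this is the $\alpha$-$\mathrm{DP}_{\mathcal T}$ of [1]. We quantify over the matrices and allow the usual additive slack.

### C. Main Results

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $\exp(C(\log\log T)^2)\le n\le T$ and $|\boldsymbol U|\ge T^4$. No mechanism with error at most $\exp(c\sqrt{\log n\log T})$ satisfies universal $(\alpha,1/4)$-$\mathrm{DP}_{\mathcal T}$ with $\alpha\le c\sqrt{\log n\log T}$.

**Theorem 2 (Upper bound).** Let $n,T\ge2$, $0<\alpha\le1$, $0<\delta\le1/4$ and $\lambda=n+\log(T/\delta)+1/\alpha$. There is a random array $Z$, independent of the data, such that $\mathrm{count}(D)+Z$ satisfies universal $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$ for any number of users. With probability at least $1-\delta$,
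$$\|Z\|_\infty\le\exp\Big(O\big(\sqrt{\log\lambda\,\log(T/\delta)}+\log\lambda\big)\Big).$$

**Corollary 1.** Fix $\alpha,\gamma>0$ and let $T^{-\gamma}\le\delta\le1/4$. Under the conditions of Theorem 1, as $T\to\infty$, the optimal error under universal $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$ is $\exp(\Theta(\sqrt{\log n\log T}))$. The constants depend only on $\alpha$ and $\gamma$.

The corollary follows because $\log\lambda=O(\log n)$ and $\log n\le\log T$ in this range.

## III. Analyzing Unavoidable Privacy Leakage

We first reduce Theorem 1 to decoding through a fixed noise array. We then construct the victim's Markov chain, give the inference algorithm, and analyze it.

### A. Reduction to Fixed Noise

**Theorem 3.** There are absolute constants $B_0,C_1\ge1$ with the following property. Let $k\ge8$ be a power of two, let $B\ge\max\{B_0,(8k)^{2\log_2(8k)}\}$ be an even integer, and let $n\ge B^3$ and $T\ge B^{C_1k^2}$. Then there are a finite family of transition matrices $P_K$, two locations $l_{+1},l_{-1}$, and a randomized decoder such that the following holds for every fixed $z\in\mathbb R^{T\times n}$ with $\|z\|_\infty\le B^{k-4}$.

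Draw a key $K$ and a sign $b$ uniformly and independently, and let $X$ follow $P_K$ from $l_b$. Given $K$ and $\mathrm{count}(X)+z$, the decoder returns $b$ with probability at least $1-B^{-k/2}$.

*Proof of Theorem 1 from Theorem 3.* Let $B$ be the largest even integer at most $\min\{n^{1/3},T^{1/(64C_1)}\}$. Let $k$ be the largest power of two with $B^{C_1k^2}\le T$. Then $8\le k\le\log T$ and $k\log B=\Theta(\sqrt{\log n\log T})$. For large $C$, Theorem 3 applies. For small $c$, the error $E$ of the mechanism satisfies $E+3\le B^{k-4}$.

Give the users independent triples $W_i=(K_i,b_i,X_i)$ distributed as in Theorem 3. Round the output of the mechanism to the nearest integers, and let $z$ be the rounded output minus the true counts. Put $\tilde z=z$ if $\|z\|_\infty\le E+3$, and $\tilde z=\bot$ otherwise.

The variable $\tilde z$ takes at most $(2E+7)^{nT}+1$ values, so its entropy is at most $T^3$. Since the $W_i$ are independent, their mutual informations with $\tilde z$ sum to at most $T^3$. Hence some user $i$ has $I(W_i;\tilde z)\le1/T$. By Pinsker's inequality, $(W_i,\tilde z)$ is within total variation distance $T^{-1/2}$ of an independent pair with the same marginals.

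The adversary targets this user and knows $K_i$. He subtracts the other users' counts and obtains $y=\mathrm{count}(X_i)+z$. He abstains if $\|y\|_\infty>E+2$ and otherwise runs the decoder. He always abstains when $\tilde z=\bot$, so his answer depends only on $(W_i,\tilde z)$ and his own coins. By Theorem 3, he answers wrongly with probability
$$p\le B^{-k/2}+T^{-1/2}\le2B^{-k/2}.$$
By accuracy, he answers correctly with probability at least $1/2-p$.

For each fixed $K_i$ and $D_{\mathcal K}$, apply Definition 2 with $t=1$, $P^F=P_{K_i}$ and the locations $l_{\pm1}$ in both orders. Averaging gives $1/2-p\le e^\alpha p+1/4$. Thus $1+e^\alpha\ge B^{k/2}/8$, which contradicts the bound on $\alpha$ for small $c$. ∎

We now prove Theorem 3. Set
$$\sigma=B^k,\quad G=\sigma^{12},\quad q=36k,\quad N=B^q=G^3,\quad L=N^2,\quad M=8k.$$
The keys are the $N$ elements of $[B]^q$, in any fixed order. Since $M\le\sigma^{1/6}$, a quantity bounded by $\sigma^{O(M)}e^{-\sigma/2}$ is far below $1/\sigma$ when $B_0$ is large. We call such a quantity *negligible*.

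### B. The Victim's Temporal Correlation

The attack needs a signal that is multiplied by many random signs, each changing on its own time scale. Storing $m$ signs would take $2^m$ states. The following gadget has the required effect in conditional expectation and uses only $(m+1)^2$ states.

**Gadgets.** Time is divided into *rounds* of $q+M-1$ steps. There is one independent gadget for each $m\in\{1,2,4,\dots,M/2\}$.

Gadget $m$ has $m+1$ registers. Registers $1,\dots,m$ hold uniform signs $\beta_1,\dots,\beta_m$. Register $m+1$ holds a $\mathrm{Binomial}(m,1/2)$ integer $\nu$. At the start of each round, an independent *reset level* in $\{0,\dots,m+1\}$ is drawn. It is at least $j$ with probability $p_j$, specified below. All registers up to that level are redrawn independently. Level $0$ means that there is no reset.

Let $J$ be the largest $j$ with $\beta_j=-1$, or $0$ if there is none. In round $t$ the gadget produces a multiplier
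$$a^{(m)}(t)=(-1)^{m-\nu}\,\mathbf 1[J=0]$$
and signs $s_1(t),\dots,s_m(t)$. Given the registers, these signs are drawn independently with means
$$\frac{\nu}{m}\,\beta_j\,\mathbf 1[\beta_{j+1}=\dots=\beta_m=1].\tag{1}$$

The pair $(J,\nu)$ determines the multiplier and all the means. It is also a time-homogeneous Markov chain. Indeed, a reset of level below $J$ leaves it unchanged, and after any other reset all signs $\beta_j$ that were not redrawn equal $1$.

Define amplitudes $A_1(t)=b$ and $A_{2m}(t)=A_m(t)\,a^{(m)}(t)$. They lie in $\{-1,0,1\}$.

**The chain.** A location records six things: the position within the round, a label in $[B]$, a displayed sign, a running product of signs, the secret $b$, and the pairs $(J,\nu)$ of all gadgets.

In step $r\le q$ of round $t$, the label is the $r$-th letter $K_r$ of the key and the displayed sign is $\xi_r$. The signs $\xi_1,\dots,\xi_{q-1}$ are independent and uniform. The last one is chosen so that $\prod_r\xi_r=A_M(t)$ if $A_M(t)\ne0$, and uniformly otherwise. In the remaining $M-1$ steps, the label is $1$ and the gadgets' signs are drawn and displayed one at a time.

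This defines a time-homogeneous matrix $P_K$ on at most $8(q+M)B\,M^{2\log_2M}\le B^3$ locations. Any further locations are absorbing and are ignored. We let $l_b$ be a fixed location with secret $b$ at the end of a round.

For a given step and label, the decoder can sum the observed entries of all locations with that label, each multiplied by its displayed sign. We call this sum a *reading*. It equals a fixed number of size at most $\sigma/B$, plus the victim's displayed sign if her label matches. Every reading therefore has size at most $\sigma$.

**Windows.** A *window of order $m$* is an interval of $\Delta_m$ rounds. Put $\Delta_M=G^{21M}$. For $m=M/2,\dots,2,1$ define, for gadget $m$,
$$d_1=G^{15m}\Delta_{2m},\qquad d_{j+1}=\sigma^2Ld_j,\qquad p_j=\sigma/d_j,\qquad \Delta_m=(G^m+1)d_{m+1}.$$

A window of order $m<M$ starting at round $t_0$ carries $G^m$ complete $L$-ary trees. Leaves have height $1$ and roots have height $m+1$. The $u$-th root has time $t_0+ud_{m+1}$. The $u$-th child of a node $v$ of height $j+1$ has time $t(v)+ud_j$. Each leaf starts a window of order $2m$.

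For a node $v$ of height $j\le m$, put $s_v=s_j(t(v))$. Its reading is $x_v=s_v+z_v$, where $z_v$ is fixed. The *path* of a leaf consists of the leaf and its ancestors below the root.

We begin with one window of order $1$ and use only the windows that it generates recursively. There are at most $G^{14m}$ windows of order $2m$. Also $\Delta_1=\sigma^{O(M)}$, so everything fits into $B^{C_1k^2}$ time points.

The *schedule* is the list of all reset levels. We call it *good* if two conditions hold for each gadget $m$.

1. For every node $v$ of height $j$ in a window of order $m$, a reset of level at least $j$ occurs in the $d_j/2$ rounds ending at $t(v)$.
2. No reset occurs inside a window of order $2m$.

The first condition fails with probability at most $e^{-\sigma/2}$ per node. The second fails with probability at most $G^{14m}\Delta_{2m}p_1\le1/\sigma$. So the schedule is good with probability $1-O(M/\sigma)$. On a good schedule, $A_m$ has a constant value $A_m(W)$ on each window $W$ of order $m$.

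For a leaf $u$, let $\chi_u=1$ if, for every node $v$ on its path, no reset of level at least the height of $v$ occurs in $(t(v),t(u)]$. Otherwise let $\chi_u=0$. The descendants of a node of height $j$ follow it within $2d_j/\sigma^2$ rounds. Hence
$$\Pr(\chi_u=0)\le2m/\sigma.\tag{2}$$

**Lemma 1.** Fix a good schedule and a window of order $m<M$. The signs $s_v$ are independent and uniform. The signs and multipliers at the nodes of different trees are independent. For every leaf $u$,
$$\mathbb E\big[a^{(m)}(t(u))\mid(s_v)_v\big]=\kappa\,\chi_u\prod_{v\in\mathrm{path}(u)}s_v,\qquad\text{where }\kappa=\frac{m!}{(4m)^m}\ge\frac2\sigma .$$

*Proof.* See Appendix A. ∎

### C. The Inference Algorithm

The decoder computes a vector $Y_W\in\mathbb R^N$ for every window $W$, with one coordinate for each candidate key $f$.

Fix an odd function $\psi$ such that $\psi(y)=y$ on $[-1,1]$, $|\psi|\le2$, $0\le\psi'\le1$, and $\psi'$ is $1$-Lipschitz. We use it to clip large values.

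> **Algorithm 1: Recovering the secret**
>
> 1. Draw one uniformly random translate of the grid $\tfrac12\sigma^{-3M}\mathbb Z$.
> 2. For each window $W$ of order $M$ and each $f\in[B]^q$, take in every round the product over $r\le q$ of the reading of label $f_r$ at step $r$. Average these products over $W$ and round down to the grid. This is $Y_{W,f}$.
> 3. For $m=M/2,\dots,2,1$ and each window $W$ of order $m$:
>    - At each leaf $u$, let $F_u$ be the vector $Y_u$ of the window starting there.
>    - For $j=1,\dots,m$, put $\theta_j=G^{2m-j}/\sigma^2$. At each node $v$ of height $j+1$, form the vectors $C_f=(\theta_j\psi(F_{u,f}/\theta_j))_u$ and $x=(x_u)_u$ in $\mathbb R^L$, indexed by the children $u$ of $v$. Let $\Pi_f$ be the orthogonal projection onto the span of $\{C_{f'}:f'<f\}$. Set
>    $$w_f=(I-\Pi_f)x,\qquad F_{v,f}=\langle C_f,w_f\rangle/L .$$
>    - Let $Y_W$ be $\kappa^{-1}$ times the average of $F_v$ over the roots.
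> 4. Return the sign of $Y_{W,K}$ for the window $W$ of order $1$.

The regression in Step 3 has two properties.

**It shrinks every input.** The vectors $(I-\Pi_f)C_f$ are pairwise orthogonal and have length at most $2\theta_j\sqrt L$. Since $\|x\|_2\le\sigma\sqrt L$, Bessel's inequality gives
$$\|F_v\|_2\le2\sigma\theta_j\le\kappa G^{2m-j}\qquad\text{at height }j+1.\tag{3}$$
If the leaf vectors have length at most $G^{2m}$, it follows that at any node of height $j\le m$,
$$\frac1N\,\#\{f:|F_{v,f}|>\theta_j\}\le\frac{G^2\sigma^4}{N}=\sigma^{-8}.\tag{4}$$

**It is triangular.** The weights $w_f$ depend only on the readings and on coordinates before $f$, and $\|w_f\|_1/L\le\sigma$. A signal in coordinate $K$ therefore does not affect the weights applied to it.

### D. Analysis

We compare $Y_W$ with a reference vector $Z_W$ that does not depend on the key or the secret. The next lemma says that the reference vector shrinks while the signal keeps a gain close to $1$.

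**Lemma 2.** On good schedules, every window $W$ of order $m$ has vectors $Z_W,c_W\in\mathbb R^N$ with the following properties. They depend only on $z$, the schedule, the grid, and the signs of the gadgets with index at least $m$.

(a) $\|Z_W\|_2\le G^m$ and $\|c_W\|_\infty\le1+(M-m)/\sigma\le2$.

(b) $\mathbb E\big[\mathbf 1_{\rm good}\cdot\frac1N\sum_f|1-c_{W,f}|\big]\le4(M-m)/\sigma$.

(c) Given a good schedule, with probability at least $1-2/\sigma$, all windows of all orders satisfy
$$Y_{W,f}=Z_{W,f}\ \ (f<K),\qquad|Y_{W,K}-Z_{W,K}-A_m(W)c_{W,K}|\le\sigma^{-3m}.\tag{5}$$

*Proof.* We use induction from order $M$ down to order $1$.

**Order $M$.** Let $Z_W$ be the result of Step 2 on the array $z$ alone, and let $c_W$ be the all-ones vector. Then $\|Z_W\|_2\le\sqrt N(\sigma^q+1)\le G^M$, so (a) and (b) hold.

Condition on $K$, $b$ and the gadgets. The rounds are then independent, and within a round any proper subset of the $\xi_r$ is uniform. So the mean of the product in Step 2 is its value on $z$ alone, plus $A_M(W)\mathbf 1[f=K]$.

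Each product has size at most $G^M$. By Hoeffding's inequality, all averages are within $G^{-9M}$ of their means, except with negligible probability. The random grid separates two numbers this close with probability at most $2\sigma^{3M}G^{-9M}$. There are at most $NG^{7M}$ pairs $(W,f)$. Hence $Y_{W,f}=Z_{W,f}$ for all $W$ and all $f\ne K$, except with a further probability of at most $1/\sigma$. For $f=K$, rounding contributes at most $\sigma^{-3M}/2$. This gives (5).

**From order $2m$ to order $m$.** Let $Z_W$ be the result of Step 3 when the leaves hold $Z_u$ in place of $Y_u$, with the same readings $x_v$. We call this the *reference run*. By (3), $\|Z_W\|_2\le G^m$.

Fix a coordinate $f$ and omit it from the notation. For a non-root node $v$ of height $j$, let $w_v$ be its weight and $\pi_v=\psi'(F_v/\theta_j)\in[0,1]$ its slope in the reference run. The derivative of a root value with respect to one of its leaves $u$ is
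$$\omega_u=\prod_{v\in\mathrm{path}(u)}\frac{w_v\pi_v}{L},\qquad\text{and}\qquad\sum_u|\omega_u|\le\sigma^m .$$
Define responses by $R_u=\chi_uc_u$ at the leaves and
$$R_v=\frac1L\sum_{u\text{ child of }v}s_uw_u\pi_uR_u$$
at the other nodes. Let $c_{W,f}$ be the average of $\mathbb E_sR_v$ over the roots $v$. Here $\mathbb E_s$ averages over the uniform signs of gadget $m$ only. The leaf vectors $Z_u,c_u$ do not depend on these signs.

**The gain is close to one.** Fix a node $v$ and condition on all signs strictly below its children. This fixes $\Pi=\Pi_f$ and the numbers $r_u=\pi_uR_u$. The vector $s$ of the children's signs is still uniform. Write $x=s+z'$ and $y=(r_us_u)_u$. Then
$$R_v=\frac1L\sum_ur_u+\frac{\langle y,(I-\Pi)z'\rangle-\langle\Pi y,\Pi s\rangle}{L}.$$

For a fixed unit vector $g$, Hoeffding's inequality gives $|\langle y,g\rangle|\le\sigma\|r\|_\infty$ and $|\langle s,g\rangle|\le\sigma$, except with probability $4e^{-\sigma^2/2}$. Apply this to the direction of $(I-\Pi)z'$ and to an orthonormal basis of the range of $\Pi$, which has fewer than $N$ elements. Except with negligible probability,
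$$\Big|R_v-\frac1L\sum_ur_u\Big|\le\|r\|_\infty\Big(\frac{\sigma^2}{\sqrt L}+\frac{N\sigma^2}{L}\Big)=\frac{2\sigma^2}{N}\|r\|_\infty .$$

When this holds at every node of a tree, all responses have size at most $3$, and the errors accumulate to at most $6m\sigma^2/N$ at the root. In all cases $|R_v|\le2\sigma^m$. Taking expectations, we obtain
$$\Big|c_{W,f}-\operatorname*{avg}_{\text{leaves }u}\ \chi_u\,c_{u,f}\,\mathbb E_s\prod_{v\in\mathrm{path}(u)}\pi_{v,f}\Big|\le\frac1\sigma.\tag{6}$$
This proves (a).

For (b), use $|1-cy|\le|1-c|+(1-y)$ for $y\in[0,1]$. A slope differs from $1$ only if $|F_{v,f}|>\theta_j$. Average (6) over $f$ and apply (2) and (4). The bound in (b) increases by at most $2m/\sigma+m\sigma^{-8}+1/\sigma\le4m/\sigma$, as required.

**The actual run follows its linearization.** Suppose that (5) holds at all leaves. By triangularity, the actual and reference runs agree in all coordinates before $K$, and they use the same weights in coordinate $K$. In that coordinate, they differ by at most $3\sigma^{j-1}$ at height $j$.

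Linearize each clipping around the reference run. The resulting error at a root is at most
$$\sum_{j=1}^m\sigma^{m+1-j}\,\frac{(3\sigma^{j-1})^2}{2\theta_j}\le5\sigma^{1-10m}.$$
The leaf errors in (5) contribute at most $\sigma^m\sigma^{-6m}$. Since $\kappa^{-1}\le\sigma/2$, the difference $Y_{W,K}-Z_{W,K}$ is within $\frac23\sigma^{-3m}$ of
$$A_m(W)\cdot\operatorname*{avg}_{\text{trees}}\ \kappa^{-1}\sum_{\text{leaves }u}\omega_u\,c_{u,K}\,a^{(m)}(t(u)).\tag{7}$$

We bound the average in (7) separately, without conditioning on (5). Condition on $K$, the schedule, the grid and the other gadgets. By Lemma 1, its $G^m$ terms are independent, and the term of the tree with root $v$ has mean $\mathbb E_sR_v$. Each term has size at most $\sigma^{m+1}$. By Hoeffding's inequality, the average is within $\frac13\sigma^{-3m}$ of $c_{W,K}$, except with probability $2e^{-\sigma^2/18}$.

Thus (5) passes from the leaves to $W$. A union bound over all windows proves (c). ∎

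*Proof of Theorem 3.* Consider the window $W$ of order $1$. The key is uniform and independent of $(Z_W,c_W)$. By Lemma 2(a), $|Z_{W,K}|>1/4$ has probability at most $16G^2/N=16/G$. By Lemma 2(b), the event that the schedule is good and $c_{W,K}<1/2$ has probability at most $8M/\sigma$.

If the schedule is good, neither event occurs, and (5) holds, then $Y_{W,K}$ has the sign of $A_1=b$. The total failure probability is $O(M/\sigma)\le\sigma^{-1/2}$. ∎

## IV. Bounding Temporal Privacy Leakage

We now prove Theorem 2. The aim is to replace the victim's random contribution by a small deterministic shift of hidden Laplace variables.

By padding, assume that $n\ge3$ and that $T\ge4$ is a power of two. Index time from $0$. Increase $\lambda$ by a constant factor so that it is an integer, exceeds a large absolute constant, and is at least $n$, $\log_2(T/\delta)$ and $1/\alpha$. In this section, *negligible* means at most $\lambda^{O(\lambda)}2^{-\lambda^2}$. A negligible quantity is far below $\delta$.

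### A. A Common Basis for Conditional Means

Let $A$ be a stochastic matrix or the transpose of one. An *$A$-bridge* of length $L$ from $a$ to $b$ is a random path $X_0=a,X_1,\dots,X_L=b$ with probability proportional to $\prod_tA(X_t,X_{t+1})$. Its *mass* is $\rho=A^L(a,b)$, which we assume to be positive.

If $2^\ell$ divides $L$, the values at multiples of $2^\ell$ form an $A^{2^\ell}$-bridge. Given these values, the pieces between them are independent $A$-bridges.

**Lemma 3.** For each $L\le T$ there is a subspace $U_L\subseteq\mathbb R^L$ of dimension $\lambda^{O(1)}$ with the following property. For every bridge of length $L$ and mass $\rho$, and every $g:[n]^2\to[-1,1]$, the sequence $(\mathbb E\,g(X_t,X_{t+1}))_{t<L}$ is within $2^{-\lambda^2}/\rho$ of $U_L$ in the maximum norm.

*Proof.* See Appendix B. ∎

The subspace does not depend on $A$. For $L$ a power of two, put $V_L=U_L+(U_{L/2}\oplus U_{L/2})$, where $\oplus$ denotes concatenation and $V_1=U_1$. There are points $t_1,\dots,t_d$ and sequences $f_1,\dots,f_d$ with $\|f_i\|_\infty\le1$ such that
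$$y=\sum_iy(t_i)f_i\qquad\text{for all }y\in V_L.$$
To find them, choose the points that maximize the absolute determinant of the evaluations of a basis, and apply Cramer's rule. By adding zero sequences, we use one value $d=\lambda^{O(1)}$ for all $L$.

For arbitrary $y$, we call $\sum_iy(t_i)f_i$ its *interpolant*. It differs from $y$ by at most $d+1$ times the distance from $y$ to $V_L$.

### B. Noise with Adjustable Cumulants

Let $r=\lambda^2$, and let $\varphi$ be the density of a sum of $2r+2$ independent standard Laplace variables. The derivative of the Laplace density has the same absolute value as the density. Placing one derivative on each of $j$ convolution factors shows that $|\varphi^{(j)}|\le\varphi$ for $j\le2r+1$.

Let $\Phi$ be the product of copies of $\varphi$ over a finite set of variables. For a power series $F=\sum_SF_S\zeta^S$ in these variables, define
$$\|F\|=\sum_S|F_S|\,2^{\deg S},\qquad[F]=\sum_{\deg S\le r}F_S(-\partial)^S\Phi .$$
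The norm is submultiplicative. Also $|[F]|\le\|F\|\Phi$ pointwise, and $\int[F]$ is the constant term of $F$.

If $\Theta$ has no constant term and $\|\Theta\|\le1/2$, then $\|e^\Theta-1\|<1$. So $\Phi_\Theta=[e^\Theta]$ is a probability density bounded by $2\Phi$. If $\|\Theta\|>1/2$, we define $\Phi_\Theta$ by first scaling $\Theta$ to norm $1/2$. This scaling map is $2$-Lipschitz, so
$$\|\Phi_\Theta-\Phi_{\Theta'}\|_{L^1}\le4\|\Theta-\Theta'\|.\tag{8}$$

**Lemma 4.** Let $\|\Theta\|\le1/4$ and $\xi\sim\Phi_\Theta$. Let $w$ be an independent random vector with $\|w\cdot\zeta\|\le1/10$ always. Put $\Gamma=\log\mathbb E\,e^{w\cdot\zeta}$, and let $\tilde\Gamma$ be obtained by deleting some terms of $\Gamma$. Then the density of $\xi+w$ is within $7\cdot2^{-r}+2\|\Gamma-\tilde\Gamma\|$ of $\Phi_{\Theta+\tilde\Gamma}$ in $L^1$.

*Proof.* See Appendix C. ∎

A random shift of $\xi$ can thus be exchanged for a deterministic shift of its parameter.

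### C. The Release Algorithm

Let $\Lambda=\lambda^{C_2}$ for a large absolute constant $C_2$. Exponents written with $O(\cdot)$ in this subsection do not depend on $C_2$. Put
$$k=\Big\lceil\sqrt{3\log(T/\delta)/\log\Lambda}\,\Big\rceil\le\lambda,\qquad s_j=\Lambda^{j(2k+1-j)}\quad(1\le j\le k).$$

We first construct noise for an interval of length $L=2^h\le T$. A *block of level $\ell\le h$* is a dyadic subinterval $[u2^\ell,(u+1)2^\ell)$. Its endpoints are $u2^\ell$ and $(u+1)2^\ell$. We also regard the whole interval as the only block of level $h+1$.

**Channels and variables.** These are defined recursively. Each has a weight, written $|\cdot|$.

- The channels of level $0$ are the $n$ locations. They have weight $1$.
- For $1\le\ell\le h+1$, a variable of level $\ell$ is a pair $(c,i)$, where $c$ is a channel of lower level and $i\in[d]$. Its weight is $|c|$.
- For $1\le\ell\le h$, a channel of level $\ell$ is a monomial $S$ in the variables of level $\ell$, of degree at least $2$ and total weight $|S|\le k$.

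A channel of weight $j$ is described by a rooted tree with $j$ leaves and fewer than $2j$ nodes, labeled by levels, indices and locations. So there are at most $\lambda^{O(j)}$ channels and variables of weight $j$.

For a channel $S$ of weight $j$ whose factors have weights $j_1,\dots,j_p$, put $s^S=\prod_is_{j_i}$. Since $p\ge2$,
$$s^S/s_j=\Lambda^{j^2-\sum_ij_i^2}\ge\Lambda^{j}.\tag{9}$$

Each block $I$ of positive level will hold a random vector $\xi_I$, indexed by the variables of that level. On a block $J$ of its own level, a channel $c$ has the value
$$\theta_c(J)=s_{|c|}\sum_I\sum_{i=1}^d\xi_{I,(c,i)}\,f_i(J).\tag{10}$$
Here $I$ ranges over the blocks of higher level that contain $J$. The $f_i$ are the interpolation sequences indexed by the blocks of $J$'s level inside $I$.

> **Algorithm 2: Noise for one dyadic interval**
>
> 1. At level $h+1$, draw independent standard Laplace coordinates.
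> 2. For $\ell=h,\dots,1$, and independently for each block $I$ of level $\ell$, draw $\xi_I\sim\Phi_{\Theta_I}$, where
> $$\Theta_I=\sum_{\text{channels }S\text{ of level }\ell}\theta_S(I)\,\zeta^S/s^S .$$
> 3. For time $t$ and location $a$, output $\theta_a(t)$ plus an independent standard Laplace variable.

Every conditional density in Step 2 is at most $2\Phi$. Hence, except with negligible probability, all coordinates of all $\xi_I$ have size at most $\lambda^5$, as do the Laplace variables in Step 3. On this event, (9) and (10) give
$$\|\Theta_I\|\le\sum_{j\ge2}\lambda^{O(j)}\Lambda^{-j}\le1/4,\qquad\|\text{output}\|_\infty\le\Lambda^{2k+1}.\tag{11}$$

**Lemma 5.** Let $Z$ be the output of Algorithm 2, and let $X$ be an independent bridge of length $L$ and mass $\rho$. The law of $Z+\mathrm{count}(X_0,\dots,X_{L-1})$ is within total variation distance $2L\Lambda^{-k^2}+\eta/\rho$ of a law whose likelihood ratio to $Z$ lies in $[e^{-\lambda^{-3}},e^{\lambda^{-3}}]$. Here $\eta$ is negligible and does not depend on the bridge.

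*Proof.* Let $\mathcal F_\ell$ be generated by the values of $X$ at multiples of $2^\ell$.

**The victim's effect on each channel.** We attach a function $g_c:[n]^2\to\mathbb R$ to every channel $c$. For a block $J$ of the channel's level, $g_c(J)$ denotes its value at the pair of locations of $X$ at the endpoints of $J$. For $\ell$ at least that level, put
$$\mu_{c,\ell}(J)=\mathbb E[g_c(J)\mid\mathcal F_\ell].$$

For a location $a$, let $g_a(x,x')=\mathbf 1[x=a]$. Suppose that the functions below level $\ell$ are defined. For a block $I$ of level $\ell$, let $y_{I,c}$ be the restriction of $\mu_{c,\ell-1}-\mu_{c,\ell}$ to $I$. Put $u_I=(y_{I,c}(t_i))_{(c,i)}$.

The vector $u_I$ is a function of $X$ at the endpoints and the midpoint of $I$. Given $\mathcal F_\ell$, these vectors are independent and have mean zero. By time homogeneity, the conditional law of $u_I$ depends only on the two endpoint locations, and not on $I$. We may therefore define $g_S$, for channels $S$ of level $\ell$, as the coefficient of $\zeta^S$ in $\log\mathbb E[e^{u_I\cdot\zeta}\mid\mathcal F_\ell]$. On impossible pairs of endpoints we set it to $0$.

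Let $S$ have degree $p$. Set the variables that do not occur in $S$ to zero, and restrict the others to $|\zeta_{(c,i)}|\le1/(6p\|g_c\|_\infty)$. Then $|u_I\cdot\zeta|\le1/3$, so the logarithm is analytic and has size at most $1$. Cauchy's estimate gives $\|g_S\|_\infty\le\prod_{(c,i)\in S}6k\|g_c\|_\infty$, with factors counted with multiplicity. By induction over the tree of a channel,
$$\|g_c\|_\infty\le(6k)^{2|c|}\le\lambda^{O(|c|)}.\tag{12}$$

**Hybrids.** Let $H_\ell$ be the output law when we sample $X$ and run Algorithm 2 with $\mu_{c,\ell}$ added to $\theta_c$ for every channel of level at most $\ell$. Then $H_0$ is the law in the statement. In $H_h$, all the added shifts are deterministic.

We first bound the cost of interpolation. Changing the added shifts by a total absolute amount $\tau$ changes the output law by at most $4\cdot2^k\tau$ in total variation. This follows by coupling the draws from the top level down, using (8) and the Laplace variables of Step 3.

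A block of length $L'$ has endpoint locations $(a,b)$ with probability at most $A^{L'}(a,b)/\rho$. So the expected reciprocal of its mass is at most $n^2/\rho$. Apply Lemma 3 to the subsampled bridges on each block and on its two halves, and use (12). Replacing the sequences $y_{I,c}$, or the sequences $\mu_{c,h}$, by their interpolants then costs a negligible quantity divided by $\rho$.

**From $H_{\ell-1}$ to $H_\ell$.** On each block $I$ of level $\ell$, write $\mu_{c,\ell-1}=\mu_{c,\ell}+y_{I,c}$ and replace $y_{I,c}$ by its interpolant. By (10), adding these interpolants is the same as adding to $\xi_I$ the vector $w_I$ with coordinates $u_{I,v}/s_{|v|}$.

Condition on $\mathcal F_\ell$ and on the noise above level $\ell$, whose law is the same as in Algorithm 2. The vectors $\xi_I$ and $w_I$ are then all independent. The rest of the algorithm uses them only through the sums $\xi_I+w_I$.

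Consider the stronger submultiplicative norm $\|F\|_*=\sum_S|F_S|2^{\deg S}\Lambda^{k|S|}$. Since $s_j\ge\Lambda^{(k+1)j}$, (12) gives
$$\|w_I\cdot\zeta\|_*\le\sum_{j\ge1}\lambda^{O(j)}\Lambda^{-j}\le1/10 .$$
So $\Gamma_I=\log\mathbb E[e^{w_I\cdot\zeta}\mid\mathcal F_\ell]$ satisfies $\|\Gamma_I\|_*\le-\log(2-e^{1/10})\le1/8$.

Delete the terms of weight above $k$ to obtain $\tilde\Gamma_I$. Then $\|\Gamma_I-\tilde\Gamma_I\|\le\Lambda^{-k^2}$. There are no constant or linear terms, so
$$\tilde\Gamma_I=\sum_{\text{channels }S\text{ of level }\ell}g_S(I)\,\zeta^S/s^S .$$

By (11), Lemma 4 applies except with negligible probability. It lets us replace $\xi_I+w_I$ by a draw from $\Phi_{\Theta_I+\tilde\Gamma_I}$, at a cost of $2\Lambda^{-k^2}$ plus a negligible amount per block. This adds $g_S(I)=\mu_{S,\ell}(I)$ to $\theta_S(I)$, so the resulting law is $H_\ell$. Levels $1,\dots,h$ contain fewer than $L$ blocks in total.

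**The last hybrid.** In $H_h$, replace each $\mu_{c,h}$ by its interpolant. The result is Algorithm 2 with the Laplace variables of Step 1 shifted by the fixed amounts $\mu_{c,h}(t_i)/s_{|c|}$. Their absolute values sum to at most $\sum_j\lambda^{O(j)}\Lambda^{-j}\le\lambda^{-3}$. This gives the stated likelihood ratio. ∎

*Proof of Theorem 2.* Run Algorithm 2 independently on every dyadic subinterval of $[0,T)$, and let $Z$ be the sum of the outputs. By (11), $\|Z\|_\infty\le\Lambda^{2k+2}$ except with negligible probability. This is the claimed error.

Fix an adversary and condition on $l_i^t=l$. Extend the trajectory by one step at the end. Split $[0,t)$ and $[t,T)$ into at most $2\lambda$ dyadic intervals in total. Given the locations at their endpoints, the pieces are independent bridges, for the transpose of $P^B$ before $t$ and for $P^F$ after $t$. A piece of length $L$ has endpoints $(a,b)$ with probability at most $A^L(a,b)$. So its expected reciprocal mass is at most $n^2$.

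Apply Lemma 5 to each piece with the noise of its own interval, and average over the endpoints. The total variation error is at most $2T\Lambda^{-k^2}$ plus a negligible amount. This is at most $\delta/4$, because $\Lambda^{-k^2}\le(\delta/T)^3$.

The release is therefore within $\delta/4$ of a law whose likelihood ratio to $\mathrm{count}(D_{\mathcal K})+Z$ lies in $[e^{-\alpha/2},e^{\alpha/2}]$. The same holds for $l'$. Comparing the two gives Definition 2 with slack $(1+e^\alpha)\delta/4\le\delta$. ∎

### D. Discussion

First, $Z$ is drawn in advance, so each count can be published as soon as it is known. The proof also compares the release with one from which the victim is absent. It therefore hides her participation and her transition matrices.

Second, both bounds come from the same balance. Roughly, noise of size $n^k$ weakens statistics of degree $k$ by a factor $n^{k^2}$, and such a factor can be overcome when it is at most a small power of $T$. This gives $k\approx\sqrt{\log T/\log n}$.

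Third, the lower bound does not depend on forbidden transitions. Mixing each $P_K$ with the uniform matrix at rate $T^{-2}$ makes all entries positive, and it changes the victim's trajectory law by at most $1/T$. The proof does rely on slow mixing, and on the server not being told the matrices.

Finally, the results are asymptotic and the constants are large. We do not claim that Algorithm 2 can be sampled in polynomial time.

## V. Related Work

Cao et al. [1], [2] introduced the adversary studied here. They calibrate independent per-step mechanisms to known matrices. Kifer and Machanavajjhala [6] showed that utility is impossible if privacy must hold for arbitrary data distributions. Their Pufferfish framework [7] therefore fixes a class of priors. Definition 2 is a guarantee of this kind for time-homogeneous Markov correlations.

Song, Wang and Chaudhuri [8] gave the Wasserstein and Markov Quilt mechanisms. Ghosh and Kleinberg [9] and Bai et al. [10] convert DP guarantees into inferential ones under bounds on influence. Pierquin et al. [11] extended the Wasserstein approach to Rényi divergences and general additive noise. Independent Laplace or Gaussian noise, however calibrated, needs scale $\Omega(\sqrt T)$ in our setting at constant $\alpha$, because the class of priors contains the identity matrix. Koga et al. [14] reduce the noise for aggregate time series under a different assumption, a limit on how often each user contributes.

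Fingerprinting and tracing attacks [12], [13] give the $\tilde\Omega(\sqrt T)$ lower bound for user-level privacy. There the attacker correlates the output with a record of length $T$ that he knows. Our adversary knows only a transition matrix, selected by a key of $O(\sqrt{\log n\log T})$ bits. We borrow from that work the idea of a random secret with which the noise cannot be correlated. We know of no earlier lower bound for Markov priors that is superpolynomial in the number of states and $\log T$.

Several of our tools are standard. Dyadic noise comes from continual counting [4], [5], and adding noise in a chosen basis is the idea of the matrix mechanism [16]. The densities $\Phi_\Theta$ are a variant of Gram–Charlier expansions. Takbiri et al. [15] protect users' time series with an obfuscation rate that is drawn once and kept secret, which is a one-level use of hidden noise parameters. Rounding on a randomly shifted grid to remove a weak dependence appears in Saks and Zhou [18].

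## VI. Conclusions

For at least $T^4$ users and $\exp(C(\log\log T)^2)\le n\le T$, protecting continuously released counts against all Markov correlations costs error $\exp(\Theta(\sqrt{\log n\log T}))$, at constant $\alpha$ and inverse polynomial $\delta$. The constant in the exponent remains open. So do the optimal error for smaller domains or populations, and the existence of an efficient mechanism with this error.

## Appendix A. Proof of Lemma 1

Nodes of height $j$ are at least $d_j$ rounds apart, and their descendants follow them within $2d_j/\sigma^2$ rounds. On a good schedule, the subtrees of distinct nodes of height $j$ therefore use distinct draws of register $j$. For $j=m+1$, the intervening reset redraws all registers, so different trees are independent.

For a set $S$ of non-root nodes, put $s_S=\prod_{v\in S}s_v$. Given the registers, its mean is the product of the expressions (1). Suppose that $S$ is nonempty, and take $v\in S$ of least height $j$. The uniform sign $\beta_j(t(v))$ occurs exactly once in this product, as a factor. So $\mathbb E s_S=0$, and the signs are independent and uniform.

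Now fix a leaf $u$ and put $a=a^{(m)}(t(u))$. We compute the Fourier coefficients $\mathbb E[a\,s_S]$ in three cases.

*Case 1: $S$ contains a node off the path of $u$.* Take such a node $v$ of least height $j$. No proper descendant of $v$ lies in $S$, and $u$ is outside its subtree. Again $\beta_j(t(v))$ occurs exactly once, so the coefficient is $0$.

*Case 2: $S$ lies on the path, and some $v\in S$ of height $j$ is followed by a reset of level at least $j$ in $(t(v),t(u)]$.* Take such a node of least height. All lower nodes of $S$ share the draw of register $j$ with $u$, while $v$ uses an earlier draw. The coefficient is again $0$.

*Case 3: otherwise.* Each $v\in S$ of height $j$ shares registers $j,\dots,m+1$ with $u$. The event $J=0$ at time $t(u)$ has probability $2^{-m}$, and on this event each mean (1) with $v\in S$ equals $\nu/m$. Hence
$$\mathbb E[a\,s_S]=4^{-m}\sum_{i=0}^m(-1)^{m-i}\binom mi\Big(\frac im\Big)^{|S|}.$$
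The sum is an $m$-th finite difference. It equals $0$ if $|S|<m$, and $m!/m^m$ if $|S|=m$.

Thus only the full path can have a nonzero coefficient, and that coefficient is $\kappa\chi_u$. Finally, $\kappa\ge(4e)^{-m}\ge11^{-4k}\ge2/\sigma$ for large $B_0$. ∎

## Appendix B. Proof of Lemma 3

We use a classical bound of Dmitriev and Dynkin, which is contained in the theorem of Kellogg and Stephens [17]. For $n\ge3$, every eigenvalue $\mu$ of an $n\times n$ stochastic matrix satisfies
$$\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/n)\le1.\tag{13}$$

**Slowly decaying eigenvalues are near roots of unity.** Let $\mu=e^{-\tau+\mathrm i\phi}$ be a nonzero eigenvalue of a stochastic matrix $P$. By Dirichlet's approximation theorem, there are integers $1\le q\le7n$ and $p$ such that $\gamma=q\phi-2\pi p$ has $|\gamma|\le1/n$. Apply (13) to $P^q$. Since
$$\cos\gamma+|\sin\gamma|\tan(\pi/n)\ge1+2|\gamma|/n\ge e^{|\gamma|/n},$$
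we get $|\gamma|/q\le n\tau$. Therefore $\mu=\omega e^{u_0}$ with $\omega^q=1$ and $|u_0|\le(n+1)\tau$.

**A space for matrix powers.** Split $[0,T)$ into $\{0\}$ and the ranges $[R,2R)$ for $R=1,2,4,\dots$. Let $W$ be the real span of the sequences that are polynomials of degree at most $\lambda^6$ on the intersection of one range with one residue class modulo some $q\le7n$, and zero elsewhere. Then $\dim W=\lambda^{O(1)}$.

Let $z\in\mathbb C$ be within $1/T$ of an eigenvalue $\mu$ of $P$. We claim that $(z^t)_{t<T}$ is within $e^{2-\lambda^3}$ of the complex span of $W$. It suffices to treat one range $[R,2R)$.

- Suppose that $|\mu|\le1/2$, so $|z|\le3/4$. If $R\le\lambda^6$, polynomial interpolation is exact. Otherwise the zero sequence suffices.
- Suppose that $|\mu|=e^{-\tau}>1/2$ and $\tau R>\lambda^3$. Then $|z^t|\le e^{2-\tau t}$, and the zero sequence suffices.
- In the remaining case, $z=\omega e^u$ with $|u|\le(n+1)\tau+4/T$. So $|ut|\le\lambda^5$ on the range. The Taylor polynomial of $e^{ut}$ of degree $\lambda^6$ is accurate enough, and $\omega^t$ is constant on residue classes modulo $q$.

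Now write
$$P^t=\frac1{2\pi\mathrm i}\oint z^t(zI-P)^{-1}\,dz,$$
integrating over the boundary of the union of the discs of radius $1/T$ around the eigenvalues. This boundary has length at most $2\pi n/T$. On it, $|\det(zI-P)|\ge T^{-n}$, and each cofactor has size at most $3^n$. Hence every sequence $(P^t(a,b))_{t<T}$ is within
$$n(3T)^ne^{2-\lambda^3}\le e^{-\lambda^3/2}$$
of $W$, after taking real parts. The same holds for transposes of stochastic matrices.

**Bridges.** For an $A$-bridge from $a$ to $b$,
$$\mathbb E\,g(X_t,X_{t+1})=\frac1\rho\sum_{x,x'}g(x,x')A(x,x')\,A^t(a,x)\,A^{L-1-t}(x',b).$$
Let $U_L$ be spanned by the sequences $y(t)\,y'(L-1-t)$ with $y,y'\in W$. Its dimension is at most $(\dim W)^2$. All entries of powers of $A$ lie in $[0,1]$. So the displayed sequence is within $3n^2e^{-\lambda^3/2}/\rho\le2^{-\lambda^2}/\rho$ of $U_L$. ∎

## Appendix C. Proof of Lemma 4

Put $F=e^\Theta$, so that $\|F\|\le e^{1/4}$. Fix a value of $w$. By Taylor's formula with integral remainder, the translate $[F](\cdot-w)$ differs from
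$$\sum_{j\le r}\frac{(-w\cdot\partial)^j}{j!}[F]$$
by at most $\|w\|_1^{r+1}\|F\|\le2^{-r}\|F\|$ in $L^1$. Only derivatives of $\Phi$ of order at most $2r+1$ are used.

The terms of total degree at most $r$ in this sum are exactly $[e^{w\cdot\zeta}F]$. The other terms have degree between $r+1$ and $2r$. Their coefficients have absolute sum at most $2^{-r}e^{1/10}\|F\|$. Averaging over $w$ shows that the density of $\xi+w$ is within $7\cdot2^{-r}$ of $[e^{\Theta+\Gamma}]$.

Finally, $\|\tilde\Gamma\|\le\|\Gamma\|\le-\log(2-e^{1/10})\le1/8$. So $\Theta+\Gamma$ and $\Theta+\tilde\Gamma$ both have norm at most $1/2$, and
$$\big\|[e^{\Theta+\Gamma}]-\Phi_{\Theta+\tilde\Gamma}\big\|_{L^1}\le\|e^{\Theta+\Gamma}-e^{\Theta+\tilde\Gamma}\|\le2\|\Gamma-\tilde\Gamma\|.$$
This proves the lemma. ∎
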